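# Metastability in integrate-and-fire networks with slow synapses: exact escape exponents and a derivation of hybrid population models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time for which a neuronal population can hold a state of activity is set by rare fluctuations in the spiking of its cells. It is usually estimated from a phenomenological population model, such as the velocity jump (hybrid) process of Bressloff and Newby. In this paper we relate such estimates to a spiking network. We consider all-to-all coupled populations of $N$ one-dimensional integrate-and-fire neurons with independent white noise, a refractory period and a reflecting lower voltage bound. The ratio $\epsilon$ of the membrane and synaptic time constants tends to zero. Under a mild condition on the basin boundary, we prove that the mean exit time from the basin of a stable fixed point or cycle is $\exp[N(\Phi+o(1))/\epsilon]$, uniformly in $N$. The barrier $\Phi$ is determined by the interspike interval distributions at constant input. From the first $2k+1$ interval cumulants we construct a hybrid network of $(k+1)$-state neurons whose barrier decreases to $\Phi$ geometrically in $k$, for any pattern of excitation and inhibition. For one bistable population we find the optimal bounds on both barriers in terms of the firing rate and the coefficient of variation (CV). In particular, the Bressloff–Newby potential, with its slope multiplied by $2/\mathrm{CV}^2$, always underestimates the barrier of the low state and overestimates that of the active state.

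## 1. Introduction

Cortical circuits switch between long-lived patterns of activity during sleep, perception and working memory [4]. Slow recurrent excitation is thought to support such patterns [18], while irregular spiking limits their duration. Since a lifetime depends exponentially on an effective barrier, a small error in the description of the noise can change it by orders of magnitude. One would therefore like to know which properties of single neurons determine the barrier, and which population models reproduce it.

Many calculations begin at the population level, with a Langevin equation or a neural master equation [1, 5]. Bressloff and Newby [3] added synaptic dynamics to the master equation, obtaining a hybrid process in which a fast birth–death chain drives slow synaptic variables. Write their synaptic currents as $u=wx$, and let $F_\alpha(x)$ be the firing rate of population $\alpha$. Their WKB Hamiltonian is then the case $c_\alpha=2$ of

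$$H^{\rm BN}(x,p)=\sum_\alpha\left[\frac{F_\alpha(x)\,p_\alpha}{1-c_\alpha(x)p_\alpha/2}-x_\alpha p_\alpha\right],\tag{1.1}$$

where $c_\alpha$ is the long-time Fano factor of the output. They stressed that no systematic derivation of such models from microscopic neurons was available. They also asked how the limits of large population size and slow synapses interact.

Large deviations for hybrid processes with a fixed finite set of discrete states are now well understood [2, 7, 13]. Less is known for spiking networks. Mesoscopic equations [16] and replica-mean-field methods [21] give approximate descriptions of switching. Löcherbach and Monmarché [15] proved exponential lower bounds on lifetimes, and asymptotically exponential exit laws, for an excitatory network with stochastic firing intensities. To our knowledge, the escape exponent of a network of diffusive integrate-and-fire neurons has not been identified or compared with that of a hybrid model.

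In this paper we do both, in the limit of slow synapses. Let $S_\alpha(x)$ be the interspike interval (ISI) of a neuron whose synaptic input is frozen at $x$. The relevant Hamiltonian is

$$H(x,p)=\sum_\alpha[\Lambda_\alpha(x,p_\alpha)-x_\alpha p_\alpha],\qquad \mathbb E\,e^{-\Lambda_\alpha(x,p_\alpha)S_\alpha(x)}=e^{-p_\alpha}.\tag{1.2}$$

In §2 we prove that the mean exit time is $\exp[N(\Phi+o(1))/\epsilon]$, where $\Phi$ is the barrier of (1.2). The error is uniform over $N\ge1$, so the order of the two limits does not affect the exponent.

In §3 we treat one population with stable states $x_\pm$ and an unstable state $x_*$. If $c(x)$ is the squared CV of the ISI, then the barriers $\Phi_\pm$ of $x_\pm$ satisfy

$$\Phi_->\int_{x_-}^{x_*}\frac2{c}\Big(1-\frac{F}{x}\Big)dx,\qquad \Phi_+<\int_{x_*}^{x_+}\frac2{c}\Big(\frac{F}{x}-1\Big)dx.\tag{1.3}$$

The integrals are the barriers of (1.1), so that model bounds the whole class of neurons considered here. We also find the optimal bounds for each prescribed $F$ and $c$. They approach (1.3) for strongly bursting neurons, and there are no nontrivial bounds in the opposite directions.

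In §4 we derive a sequence of finite-state hybrid models from the ISI cumulants. For any number of excitatory and inhibitory populations, their barriers decrease to $\Phi$ at a geometric rate.

Three comments indicate the scope and the sources of the analysis.

(i) The neurons are one-dimensional and have independent white noise, a positive refractory period and a reflecting lower bound. Coupling is all-to-all through slow exponential synapses, and need not be weak. We determine exponents, not prefactors.

(ii) Slow-synapse averaging of deterministic neurons is due to Ermentrout [6]. The inversion in (1.2) is the standard one for counting processes [9]. Eigenfunction martingales and the exit argument belong to Freidlin–Wentzell theory [8]. The additional points in §2 are the treatment of reset and the uniformity in $N$.

(iii) The spectral structure of diffusion hitting times is due to Kent [12] and Yamazato [20]. We combine it with the sign-change criterion of Karlin and Novikoff [11] and with Gaussian quadrature [10]. Moment bounds on decay rates have precedents in queueing theory [19], where the mixed Erlang laws of §3 are a familiar two-moment fit [17].

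## 2. Spiking network model and the effective Hamiltonian

Consider $M$ populations of $N$ neurons each. Time is measured in units of the synaptic time constant, $\epsilon\in(0,1]$ is the membrane time constant, and $\eta=\epsilon/N$. The voltage of neuron $i$ in population $\alpha$ satisfies

$$dV_{\alpha i}=\epsilon^{-1}f_\alpha(V_{\alpha i},X)\,dt+\sqrt{2\epsilon^{-1}D_\alpha(V_{\alpha i},X)}\,dW_{\alpha i},\tag{2.1}$$

with independent Brownian motions and reflection at $0$. On reaching $1$ the neuron spikes, and is then held at the reset value $v_\alpha$ for a time $\epsilon a_\alpha$. Let $R_\alpha(t)$ be $\eta$ times the number of spikes of population $\alpha$ up to time $t$. The synaptic variables $X\in[0,\infty)^M$ obey

$$dX=-X\,dt+dR.\tag{2.2}$$

We assume the following throughout.

**(A1)** The functions $f_\alpha$ and $D_\alpha>0$ are locally Lipschitz on $[0,1]\times[0,\infty)^M$, $0<v_\alpha<1$, and $a_\alpha>0$.

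For example, $f_\alpha=-v+I_\alpha+\sum_\beta w_{\alpha\beta}x_\beta$ gives leaky integrate-and-fire neurons with arbitrary weights. Quadratic and exponential neurons, and conductance-based synapses, are also included.

The refractory period implies that

$$0\le R_\alpha(t')-R_\alpha(t)\le (t'-t)/a_\alpha+\epsilon,\qquad t<t'.\tag{2.3}$$

Put $Q=\prod_\alpha(0,1/a_\alpha)$ and $\mathcal X=\prod_\alpha[0,1+1/a_\alpha]$. By (2.3), a process started with $X(0)\in Q$ stays in $\mathcal X$, and one started in $\mathcal X$ stays in a fixed bounded set. Constants below never depend on $\epsilon$, $N$ or the initial states of the neurons.

### 2.1. Interspike intervals

Freeze $X=x$, drop the index $\alpha$, and write $v_R$ for the reset value. In units of $\epsilon$, the ISI $S$ is $a$ plus the passage time from $v_R$ to $1$ of the reflected diffusion with generator $D\partial_v^2+f\partial_v$. Let $\kappa_n$ be the cumulants of $S$, and set

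$$\psi(x,s)=-\log\mathbb E\,e^{-sS},\qquad F=1/\kappa_1,\qquad c=\kappa_2/\kappa_1^2.$$

Let $y(v,s)$ solve $Dy''+fy'=sy$ with $y(0)=1$ and $y'(0)=0$. Let $0<\lambda_1(b)<\lambda_2(b)<\cdots$ be the eigenvalues of $-D\partial_v^2-f\partial_v$ on $[0,b]$, with a Neumann condition at $0$ and a Dirichlet condition at $b$. Put $\lambda=\lambda_1(1)$. We use the classical formulas [12]

$$y(b,s)=\prod_j\Big(1+\frac{s}{\lambda_j(b)}\Big),\qquad e^{-\psi(s)}=e^{-as}\,\frac{y(v_R,s)}{y(1,s)}\quad(s>-\lambda).\tag{2.4}$$

Here $\sum_j1/\lambda_j(b)<\infty$, and $s>-\lambda$ exactly when $y(\cdot,s)>0$ on $[0,1]$. The next lemma is a form of the Kent–Yamazato decomposition.

**Lemma 2.1.** *There is a finite measure $\nu=a\delta_0+\xi(\theta)d\theta$, supported in $[0,1/\lambda]$, such that*

$$\psi(s)=s\,g(s),\qquad g(s)=\int\frac{\nu(d\theta)}{1+s\theta},\qquad s>-\lambda.\tag{2.5}$$

*We have $\xi\ge1$ just below $1/\lambda$, and $\xi-\zeta\in\{0,1\}$ for some nonincreasing integer-valued function $\zeta\geq 0$.*

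*Proof.* Insert $\log(1+s\theta')=\int_0^{\theta'}s(1+s\theta)^{-1}d\theta$ into (2.4). This gives (2.5) with

$$\xi(\theta)=\#\{j:\lambda_j(1)<1/\theta\}-\#\{j:\lambda_j(v_R)<1/\theta\}.$$

The first assertion about $\xi$ follows from $\lambda_1(v_R)>\lambda$. By Sturm's oscillation theorem, $\xi(\theta)$ counts the zeros of $y(\cdot,-1/\theta)$ in $[v_R,1)$. Let $\zeta(\theta)$ count the zeros in $(v_R,1)$ of a nonzero solution of the same equation that vanishes at $v_R$. Sturm comparison shows that $\zeta$ is nonincreasing, and Sturm separation gives $\xi-\zeta\in\{0,1\}$. ∎

Expanding (2.5) gives $\kappa_n=n!\int\theta^{n-1}d\nu$. Both $g$ and $\psi'$ decrease strictly from $\infty$ to $a$ on $(-\lambda,\infty)$. Hence $\Lambda=\psi^{-1}$ is defined on $\mathbb R$, satisfies $\partial_p^2\Lambda>0$, and $\partial_p\Lambda$ has range $(0,1/a)$. Define

$$\ell(x,r)=\sup_p\,[pr-\Lambda(x,p)]=\sup_{s>-\lambda}\,[r\psi(x,s)-s].\tag{2.6}$$

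This is convex in $r$, vanishes only at $r=F(x)$, and is infinite outside $[0,1/a]$. The solution $y$ is analytic in $s$ and, by Gronwall's inequality, locally Lipschitz in $x$. Consequently $\kappa_n$, $\Lambda$ and $\partial_p\Lambda$ are locally Lipschitz, as are $\ell$ and $\partial_r\ell$ for $0<r<1/a$.

The action of an absolutely continuous path is

$$I(\phi)=\int\sum_\alpha\ell_\alpha(\phi,r_\alpha)\,dt,\qquad r=\dot\phi+\phi.$$

Other paths have infinite action. The action vanishes exactly on solutions of the mean-field equation

$$\dot x=-x+F(x).\tag{2.7}$$

Since $F$ is continuous with values in $Q$, all solutions eventually enter a fixed compact box $K_0\subset Q$.

**(A2)** The set $\mathcal A$ is an asymptotically stable fixed point or periodic orbit of (2.7), with basin $\mathcal B$. The boundary of $\mathcal B$ relative to $[0,\infty)^M$ is nonempty, and each of its points is a limit of points outside $\overline{\mathcal B}$.

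The exit time and the barrier are

$$T=\inf\{t:X(t)\notin\mathcal B\},\qquad \Phi=\inf\{I(\phi):t_1>0,\ \phi(0)\in\mathcal A,\ \phi(t_1)\notin\mathcal B\}.\tag{2.8}$$

### 2.2. Exponential martingale and path estimates

Fix $t_1$. For a path $\phi$ put $R^\phi(t)=\phi(t)-\phi(0)+\int_0^t\phi$. For a left-continuous, piecewise Lipschitz function $p:[0,t_1]\to\mathbb R^M$ put

$$G(p,\phi)=\int_0^{t_1}p\cdot dR^\phi-\int_0^{t_1}\sum_\alpha\Lambda_\alpha(\phi,p_\alpha)\,dt.$$

Integration by parts shows that $G(p,\cdot)$ is Lipschitz on bounded sets for the uniform norm.

**Lemma 2.2.** *If $X(0)\in\mathcal X$, there is a random variable $Z_p>0$ with $\mathbb EZ_p=1$ and $|\eta\log Z_p-G(p,X)|\le C_p\sqrt\epsilon$ almost surely.*

*Proof.* Divide $[0,t_1]$ into $O(\epsilon^{-1/2})$ intervals of length at most $\sqrt\epsilon$, on each of which $p$ is Lipschitz. On one interval, let $\bar x,\bar p$ be the values of $X,p$ at its start (right limits), and put $s_\alpha=\Lambda_\alpha(\bar x,\bar p_\alpha)$.

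Assign to a neuron at voltage $v$ the weight $h_\alpha(v)=y_\alpha(v,s_\alpha)/y_\alpha(1,s_\alpha)$, computed at $\bar x$. A neuron with remaining refractory time $\epsilon b$ has weight $e^{-s_\alpha b}h_\alpha(v_\alpha)$. The weights, their reciprocals and their first two voltage derivatives are uniformly bounded.

By (2.4), a spike changes a weight from $1$ to $e^{-\psi_\alpha(s_\alpha)}=e^{-\bar p_\alpha}$. Therefore

$$\Pi(t)=e^{\bar p\cdot R(t)/\eta}\prod_{\alpha,i}h_{\alpha i}(t)$$

is continuous, where $h_{\alpha i}(t)$ is the weight of neuron $(\alpha,i)$. Reflection contributes nothing to Itô's formula because $h_\alpha'(0)=0$. Also $|X-\bar x|=O(\sqrt\epsilon)$ by (2.3). Hence

$$\frac{d\Pi}{\Pi}=\frac1\epsilon\sum_{\alpha,i}\big(s_\alpha+O(\sqrt\epsilon)\big)\,dt+d\mathcal M,$$

where, for fixed $\epsilon$ and $N$, $\mathcal M$ is a Brownian integral with bounded integrand.

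Concatenate $\mathcal M$ over the intervals and let $Z_p$ be its stochastic exponential at time $t_1$. Then $\mathbb EZ_p=1$. An interval of length $\Delta t$ contributes

$$\bar p\cdot\Delta R-\sum_\alpha s_\alpha\Delta t+O(\sqrt\epsilon\,\Delta t)+O(\eta N)$$

to $\eta\log Z_p$, the last term coming from the weights at its ends. Since $\eta N=\epsilon$, the errors sum to $O(\sqrt\epsilon)$. Replacing $\bar x,\bar p$ by $X(t),p(t)$ costs a further $O(\sqrt\epsilon)$. ∎

Call a path *regular* if $r=\dot\phi+\phi$ is piecewise Lipschitz with values in a compact subset of $Q$.

**Lemma 2.3.** *Consider any sequence with $\epsilon\to0$, arbitrary $N$, arbitrary initial neuron states, and $X(0)\to z\in\mathcal X$.*

*(a) For each uniformly closed set $\mathcal C$ of paths on $[0,t_1]$,*

$$\limsup\eta\log\mathbb P(X\in\mathcal C)\le-\inf\{I(\phi):\phi\in\mathcal C,\ \phi(0)=z\}.$$

*(b) For each regular $\phi$ with $\phi(0)=z$ and each $\delta>0$,*

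$$\liminf\eta\log\mathbb P(\|X-\phi\|<\delta)\ge-I(\phi).$$

*Proof.* Let $\mathcal K$ be the compact set of absolutely continuous paths from $z$ with $r\in\overline Q$. By (2.3), the distance from $X$ to $\mathcal K$ is bounded by a deterministic quantity that tends to zero.

On $\mathcal K$ we have $I=\sup_pG(p,\cdot)$. To see this, maximize pointwise over $|p|\le n$, approximate the maximizer in $L^1$ by step functions, and let $n\to\infty$. In particular, $I$ is lower semicontinuous. Lemma 2.2 and Markov's inequality give

$$\eta\log\mathbb P(\|X-\phi\|<\delta)\le-G(p,\phi)+C_p(\delta+\sqrt\epsilon).$$

A finite cover of $\mathcal K$ by small balls now proves (a).

For (b), take $p_\alpha=\partial_r\ell_\alpha(\phi,r_\alpha)$, so that $G(p,\phi)=I(\phi)$. If $p$ maximizes $G(\cdot,\chi)$ for some $\chi\in\mathcal K$, then $\dot\chi_\alpha+\chi_\alpha=\partial_p\Lambda_\alpha(\chi,p_\alpha)$. Uniqueness for this differential equation forces $\chi=\phi$.

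Thus for each $\chi\ne\phi$ there is $p'$ with $G(p',\chi)>G(p,\chi)$. When $X$ lies in a small ball around $\chi$ and $\epsilon$ is small, it follows that $Z_p\le e^{-c_0/\eta}Z_{p'}$ for some $c_0>0$. Since $\mathbb EZ_{p'}=1$, a finite cover shows that $\mathbb E[Z_p;\|X-\phi\|<\delta]\to1$. On this event, $\eta\log Z_p\le I(\phi)+C_p(\delta+\sqrt\epsilon)$. As $\delta$ may be decreased freely, (b) follows. ∎

### 2.3. Escape paths

Two points $z,z'$ of a compact box in $Q$ can be joined by a straight path with a small fixed speed. This path is regular and has action at most $C|z-z'|$. We call it a *short move*. The boundary $\partial\mathcal B$ is forward invariant under (2.7), so it meets $K_0$. Hence $\Phi<\infty$.

**Lemma 2.4.** *Assume (A2).*

*(a) All paths from $\mathcal A$ with action at most $\Phi+1$ stay in a compact box $K_1\subset Q$.*

*(b) There is a compact box $K\subset Q$ such that, for every $\delta>0$, some regular path with $\phi,r\in K$ leads from $\mathcal A$ to the complement of $\overline{\mathcal B}$ with action at most $\Phi+\delta$.*

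*Proof.* (a) Paths of finite action from $\mathcal A$ stay in $Q$. Fix $\alpha$ and put $\omega=1-a_\alpha\phi_\alpha$. Choose $b\in(0,1/2]$ so small that $\phi_\alpha,\omega>b$ on $\mathcal A$, and

$$\Lambda_\alpha(x,-1)\le-b,\qquad\psi_\alpha(x,1)-a_\alpha\ge2a_\alpha b\qquad(x\in\overline Q).$$

When $\phi_\alpha\le b$, the choice $p=-b/\phi_\alpha$ in (2.6) gives $\ell_\alpha\ge-b\dot\phi_\alpha/\phi_\alpha$. When $\omega\le b$, choose $s=b/\omega\ge1$. Since $\psi_\alpha-a_\alpha s$ is increasing and $a_\alpha r_\alpha=1-\omega-\dot\omega$,

$$\ell_\alpha\ge(a_\alpha r_\alpha-1)s+2ba_\alpha r_\alpha\ge-b\dot\omega/\omega-2b\dot\omega.$$

Integration from the last visit to the level $b$ gives $\phi_\alpha,\omega\ge be^{-(\Phi+1)/b}$.

(b) Write $\mathcal L(x,v)=\sum_\alpha\ell_\alpha(x,x_\alpha+v_\alpha)$ for the Legendre transform of $H$. It is bounded for $x\in K_1$ and $|v|\le d$, if $d>0$ is small. Thus $H(x,p)\ge d|p|-C$ on $K_1$. We can therefore choose a compact box $K_2\subset Q$ containing a neighborhood of $K_1$, and containing every vector $(\partial_p\Lambda_\alpha(x,p_\alpha))_\alpha$ with $x\in K_1$ and $H(x,p)\le0$. If $x\in K_1$ and $x+\gamma v\in Q\setminus K_2$, then

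$$\frac{d}{d\gamma}\frac{\mathcal L(x,\gamma v)}{\gamma}=\frac{H(x,\nabla_v\mathcal L(x,\gamma v))}{\gamma^2}>0.\tag{2.9}$$

Take a nearly optimal path, stopped on reaching $\partial\mathcal B$. Multiply its speed by the largest $\gamma(t)\le1$ for which $\phi+\gamma\dot\phi\in K_2$. This factor is bounded below because $\dot\phi$ is bounded. By (2.9), and convexity at $\gamma=1$, the reparametrization does not increase the action.

Append a short move out of $\overline{\mathcal B}$, using (A2). Finally, approximate $r$ in $L^1$ by step functions with values in the same compact box. The paths converge uniformly and their actions converge. A slightly larger box $K$ has the required properties. ∎

We enlarge $K$ so that it also contains the positions and rates of short moves in a neighborhood of $K_0$.

### 2.4. Mean exit time

**Theorem 2.5.** *Assume (A1) and (A2). Then $0<\Phi<\infty$ and*

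$$\lim_{\epsilon\to0}\ \sup_{N\ge1}\ \Big|\frac\epsilon N\log\mathbb ET-\Phi\Big|=0.$$

*The convergence is uniform over all initial neuron states and over $X(0)$ in compact subsets of $\mathcal B\cap Q$.*

*Proof.* Fix $\delta>0$.

*Upper bound.* From each $z\in\mathcal X\cap\overline{\mathcal B}$ there is a regular path that leaves $\overline{\mathcal B}$ with action at most $\Phi+2\delta$. If $z\in\mathcal B$, follow (2.7) until it passes close to the start of the path in Lemma 2.4(b), and join that path by a short move. If $z\in\partial\mathcal B$, follow (2.7) into $K_0$ and make a short move outward.

Lemma 2.3(b) holds along every sequence with $X(0)\to z$. By compactness, there is therefore a time $t_0$ such that, for small $\epsilon$, the probability of exit by time $t_0$ is at least $e^{-(\Phi+3\delta)/\eta}$, for all $N$ and all states with $X\in\mathcal X$. The Markov property gives $\mathbb ET\le t_0e^{(\Phi+3\delta)/\eta}$.

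*Lower bound.* Let $\Psi(z)$ be the infimum of the action from $\mathcal A$ to $z$. Short moves show that $\Psi$ is continuous on $Q$. By Lemma 2.4(a), $\{\Psi\le\Phi-\delta\}$ is a compact subset of $\mathcal B\cap Q$. Choose a compact set $\mathcal E\subset\mathcal B\cap Q$ whose interior contains this set, the attractor, and the forward orbits of the allowed initial points.

Let $U\subset\mathcal E$ be an open neighborhood of $\mathcal A$ with $\Psi\le\delta$ on $\overline U$. Choose $t_2\ge1$ such that the flow maps $\mathcal E$ into $U$ at time $t_2$. By compactness and lower semicontinuity, there is $c_0>0$ such that

$$\phi(0)\in\mathcal E,\quad\phi(t_2)\notin U\quad\Longrightarrow\quad I(\phi)\ge c_0.$$

Every escape path, continued by the flow, contains such a segment. Hence $\Phi\ge c_0>0$.

An *attempt* begins at a positive multiple of $t_2$ at which $X\in U$, and ends at the next such time. It succeeds if $X$ leaves the interior of $\mathcal E$ in between. Choose an integer $J\ge\Phi/c_0$, and measure time from the start of a successful attempt. On $[0,Jt_2]$ its path either leaves the interior of $\mathcal E$, or stays in $\mathcal E$ and is outside $U$ at times $t_2,\dots,Jt_2$. Paths in the closures of these two sets have action at least $\Phi-2\delta$ and $Jc_0$, respectively. By Lemma 2.3(a), each attempt succeeds with conditional probability at most $e^{-(\Phi-3\delta)/\eta}$, uniformly for small $\epsilon$.

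The same lemma shows that, with probability tending to one, the first attempt begins at $t_2$ with no earlier exit. At most $t$ attempts begin by time $t$. Thus $\mathbb P(T\le e^{(\Phi-4\delta)/\eta})\to0$ uniformly, which gives the lower bound on $\mathbb ET$. ∎

## 3. Metastable states of a single population

Let $M=1$. We call the network *bistable* if $F(x)-x$ has exactly three zeros $x_-<x_*<x_+$ and changes sign at each. Then (A2) holds for $x_-$ and $x_+$. Denote their barriers by $\Phi_\pm$.

### 3.1. The quasipotential

For $x\in Q$, let $s(x)$ be the unique solution of $g(x,s)=1/x$, and put $P(x)=s(x)/x$. The function $P$ is continuous and has the sign of $x-F(x)$. Away from the fixed points it is the nonzero root of

$$\mathbb E\,e^{P(1-xS(x))}=1.\tag{3.1}$$

Since $H(x,P(x))=0$, every path satisfies $\ell\ge P(\phi)\dot\phi$. Equality holds along $\dot\phi=\partial_pH(\phi,P(\phi))$. By strict convexity of $H$, this velocity has the sign of $P$, so it leads from $x_\pm$ toward $x_*$. Adding short moves at both ends proves that

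$$\Phi_\pm=\int_{x_\pm}^{x_*}P(x)\,dx.\tag{3.2}$$

### 3.2. Comparison with the hybrid potential

The rate and CV fix the mass $1/F$ of $\nu$ and its center of mass $\bar\theta=c/(2F)$. Concentrating all of $\nu$ at $\bar\theta$ gives

$$g^{\rm BN}(s)=\frac{1}{F(1+s\bar\theta)},\qquad P^{\rm BN}=\frac2c\Big(1-\frac Fx\Big),\qquad \ell^{\rm BN}=\frac2c\big(\sqrt r-\sqrt F\big)^2,\tag{3.3}$$

with $\ell^{\rm BN}=\infty$ for $r<0$. The inverse of $s\,g^{\rm BN}(s)$ is $Fp/(1-cp/2)$. Thus the Hamiltonian (1.1) corresponds exactly to a spectral measure with one atom.

A second comparison uses the structure of $\xi$. Write a positive number as $n+q$, with $n\ge0$ an integer and $0<q\le1$. The quantity $(n+2q-q^2)/(n+q)^2$ is continuous in $n+q$, and its derivative in $q$ is $-2q(n+1)/(n+q)^3$. It decreases from $\infty$ to $0$. Hence the equations

$$c=\frac{n+2q-q^2}{(n+q)^2},\qquad B=\frac1{F(n+q)}$$

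determine $n+q$ and $B$ as continuous functions of $F$ and $c$.

The *mixed Erlang law* is that of a sum of independent exponentials of mean $B$, with $n$ terms with probability $1-q$ and $n+1$ terms otherwise. It has mean $1/F$, squared CV $c$, and Laplace exponent

$$s\,g^{\rm Er}(s)=(n+1)\log(1+sB)-\log(1+(1-q)sB).\tag{3.4}$$

This has the form (2.5), with a measure $\nu^{\rm Er}$ whose density $\xi^{\rm Er}$ equals $n$ on $(0,(1-q)B]$ and $n+1$ on $((1-q)B,B]$. Define $P^{\rm Er}$ by $g^{\rm Er}(xP^{\rm Er})=1/x$. Define $\Phi^{\rm Er}_\pm$ and $\Phi^{\rm BN}_\pm$ by the integral (3.2).

**Lemma 3.1.** *We have $\bar\theta<B<1/\lambda$. For $s\ne0$, we have $g(s)>g^{\rm Er}(s)$ when $s>-\lambda$, and $g^{\rm Er}(s)>g^{\rm BN}(s)$ when $s>-1/B$.*

*Proof.* The signed measure $\sigma=\nu-\nu^{\rm Er}$ annihilates affine functions. On $(0,B]$, the function $\zeta-\xi^{\rm Er}$ is nonincreasing and integer-valued. Since $\xi-\zeta\in\{0,1\}$, there is $\theta_0\in[0,B]$ such that $\sigma\le0$ on $(\theta_0,B)$ and $\sigma\ge0$ elsewhere.

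The negative part of $\sigma$ is nonzero, because $\sigma$ has total mass zero and an atom $a$ at the origin. If $\nu$ had no mass beyond $B$, we would have $\int(\theta-\theta_0)\,d\sigma<0$, which is impossible. Thus $B<1/\lambda$.

For $s>-\lambda$ and $s\neq0$, the function $(1+s\theta)^{-1}$ is strictly convex on $[0,1/\lambda]$. Subtract the affine function that agrees with it at $\theta_0$ and $B$. The difference is negative on $(\theta_0,B)$ and nonnegative elsewhere, so its integral against $\sigma$ is positive. This proves $g>g^{\rm Er}$. Finally, $\bar\theta$ is the center of mass of $\nu^{\rm Er}$, so $\bar\theta<B$, and Jensen's inequality gives $g^{\rm Er}>g^{\rm BN}$. ∎

### 3.3. Construction of extremal neurons

Let $x$ range over a compact interval, and fix an integer $J$. Let $B_1(x),\dots,B_J(x)>0$ and $\bar n(x)\in(0,J]$ be continuous. Write $\bar n=n+q$ as above, and let $Y$ equal $n$ or $n+1$ with probabilities $1-q$ and $q$. Put

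$$S^0(x)=\sum_{j\le Y}B_j(x)e_j,$$

where the $e_j$ are unit exponentials, independent of each other and of $Y$.

**Lemma 3.2.** *If $\mathbb ES^0(x)$ is Lipschitz, there is a sequence of neurons satisfying (A1), with $\mathbb ES(x)=\mathbb ES^0(x)$, for which $\mathbb Ee^{-sS(x)}\to\mathbb Ee^{-sS^0(x)}$ uniformly on compact subsets of $\{(x,s):s>-1/\max_jB_j(x)\}$.*

*Proof.* We use atomic Krein strings [14]. By uniform approximation we may suppose that $B_j$ and $\bar n$ are Lipschitz, since the mean is restored in the last step. Take $f=0$. With $\mathfrak m(dv)=dv/D$, the equation for $y$ is

$$y(v)=1+s\int_0^v(v-v')\,y(v')\,\mathfrak m(dv').\tag{3.5}$$

First let $\mathfrak m$ be atomic. For large $L$, put $d_0=0$ and $d_j=d(x)L^j$, and place a mass $B_j/(d_j-d_{j-1})$ at $1-d_j$ for $1\le j\le J$. Choose the Lipschitz function $d(x)$ so that

$$1-v_R=(1-q)d_n+q\,d_{n+1},$$

where the constant $v_R$ is so close to $1$ that $d_J<1$ for all $x$.

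The solution of (3.5) is now piecewise linear. Its values at the atoms satisfy the backward equation of a birth–death chain absorbed at $j=0$. The rate of $j\to j-1$ is $1/B_j$, and the rate of $j\to j+1$ is $O(1/L)$, or zero for $j=J$. By linear interpolation, $y(v_R)/y(1)$ is the Laplace transform of the absorption time from the random state $Y$. As $L\to\infty$, the generator converges to that of the chain with downward steps only. Thus the transforms converge to that of $S^0$, uniformly on the stated compact sets, and $y>0$ there for large $L$.

For fixed $L$, replace each atom by a smooth bump of width $\delta$ and add $\delta\,dv$ to $\mathfrak m$. This defines a positive Lipschitz function $D(v,x)$. As $\delta\to0$, the Neumann series of (3.5) converges to that of the atomic measure, uniformly in $v$ and $x$ and locally uniformly in $s$. Positivity of $y$ persists, so (2.4) applies.

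Finally, add a refractory period $a\to0$, and multiply $D$ by a Lipschitz function of $x$, tending to one, that restores the prescribed mean. Outside the interval, extend $D$ by its endpoint values. ∎

### 3.4. Results

**Theorem 3.3.** *(a) Every bistable one-population network satisfying (A1) has the barriers (3.2), and*

$$\Phi_->\Phi_-^{\rm Er}>\Phi_-^{\rm BN},\qquad\Phi_+<\Phi_+^{\rm Er}<\Phi_+^{\rm BN}.$$

*(b) Prescribe positive Lipschitz functions $F$ and $c$ on $[x_-,x_+]$, with $F(x)=x$ at $x_\pm$, $F(x)<x$ on $(x_-,x_*)$ and $F(x)>x$ on $(x_*,x_+)$. There are two sequences of bistable networks satisfying (A1), whose rates equal $F$ and whose squared CVs converge uniformly to $c$ on this interval. Along the first, $\Phi_\pm\to\Phi_\pm^{\rm Er}$. Along the second, $\Phi_-\to\infty$ and $\Phi_+\to0$.*

*(c) If $c\ge c_1>1$ on $[x_-,x_+]$, then*

$$\frac{c_1}{c_1+1}\le\frac{\Phi^{\rm Er}_\pm}{\Phi^{\rm BN}_\pm}\le\frac{c_1}{c_1-1}.$$

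*Proof.* (a) The three functions in Lemma 3.1 are strictly decreasing. Comparing the points at which they equal $1/x$ gives $P>P^{\rm Er}>P^{\rm BN}$ wherever $x\ne F(x)$. Now integrate, noting the orientation in (3.2).

(b) Apply Lemma 3.2 with all $B_j=B$, so that $S^0$ has the mixed Erlang law. The resulting networks are bistable, since their rates are constant on each side of $[x_-,x_+]$. Convergence of the transforms near $s=0$ gives convergence of the variances. The root $xP^{\rm Er}(x)$ is continuous and lies strictly inside the domain of convergence. Since $g^{\rm Er}$ is strictly decreasing, $P\to P^{\rm Er}$ uniformly.

For the second sequence, let $n$ be large and take $J=n+1$, with

$$q=\frac{c}{2F^2n^2},\qquad B_1=\dots=B_n=\frac{1/F-nq}{n},\qquad B_{n+1}=n.$$

Then $S^0$ has mean $1/F$, and its variance $nB_1^2+(2q-q^2)n^2$ tends uniformly to $c/F^2$. Also $S^0\to1/F$ in probability, so its function $g(s)$ tends to $1/F$ for each $s>0$.

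On $(x_-,x_*)$ we have $1/F>1/x$, so $s(x)\to\infty$, and the integral for $\Phi_-$ diverges by Fatou's lemma. On $(x_*,x_+)$ we have $-1/n<s(x)<0$, because the transform has a pole at $-1/n$. Thus the integral for $\Phi_+$ tends to zero. Apply Lemma 3.2 for each $n$, as above, and take a diagonal sequence.

(c) For $c>1$, the measure $\nu^{\rm Er}$ is supported in $[(c-1)/(2F),(c+1)/(2F)]$. Hence $g^{\rm Er}(s)=1/[F(1+s\theta')]$ for some $\theta'$ in this interval. At the root this gives $P^{\rm Er}/P^{\rm BN}=\bar\theta/\theta'$, and the bounds follow by integration. ∎

For $c>1$, the extremal spike train consists of geometrically sized bursts at Poisson times. Parts (b) and (c) therefore identify the potential of [3] as the limit for strongly bursting neurons, a constant factor $2/c$ being absorbed into $\epsilon$. The second sequence in (b) consists of nearly periodic neurons with rare long pauses. It shows that rate and CV measurements, however accurate, cannot determine either barrier to within a constant factor.

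## 4. Metastable states of several populations

For $M>1$ there is in general no formula like (3.2). We show instead that the barrier can be computed to any accuracy from a finite-state hybrid network.

### 4.1. Quadrature and the hybrid network

Fix a population and an input $x$, and put $\mu(d\theta)=\theta\,\nu(d\theta)$. Then

$$\psi(s)=\kappa_1s-s^2\int\frac{\mu(d\theta)}{1+s\theta},\qquad\int\theta^n\,d\mu=\frac{\kappa_{n+2}}{(n+2)!}.$$

Let $\mu^{(k)}=\sum_{j=1}^k\mu_j\delta_{\theta_j}$ be the $k$-point Gauss rule for $\mu$. We recall its standard properties [10]. It integrates polynomials of degree at most $2k-1$ exactly, and so depends only on $\kappa_2,\dots,\kappa_{2k+1}$. Its weights are positive, and its nodes lie in $(0,1/\lambda)$ and interlace those of $\mu^{(k+1)}$. Since $\mu$ has infinite support, the nodes and weights are smooth functions of these moments. They are therefore locally Lipschitz in $x$.

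Replacing $\mu$ by $\mu^{(k)}$ gives, for $s>-1/\max_j\theta_j$,

$$\psi_k(s)=a^{(k)}s+\sum_j\frac{\mu_j}{\theta_j}\,\frac{s}{1+s\theta_j},\qquad a^{(k)}=\kappa_1-\sum_j\frac{\mu_j}{\theta_j}.\tag{4.1}$$

Lemma 4.1 below shows that $a^{(k)}\ge a$.

In the *hybrid network of order $k$*, each neuron has an active state $0$ and silent states $1,\dots,k$. Its transition rates, evaluated at the current value of $X$, are

$$0\to j:\ \ \frac{\mu_j}{\epsilon\,a^{(k)}\theta_j^2},\qquad\qquad j\to0:\ \ \frac1{\epsilon\,\theta_j}.\tag{4.2}$$

If $n_\alpha$ neurons of population $\alpha$ are active, then

$$\dot X_\alpha=-X_\alpha+\frac{n_\alpha}{N\,a_\alpha^{(k)}(X)}.\tag{4.3}$$

This is a velocity jump Markov process of the general type studied in [3]. For $k=1$, each $n_\alpha$ is a birth–death process, and

$$\mu_1=\frac{\kappa_2}2,\qquad\theta_1=\frac{\kappa_3}{3\kappa_2},\qquad a^{(1)}=\kappa_1-\frac{3\kappa_2^2}{2\kappa_3}.$$

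The WKB matrix of one neuron is its generator at $\epsilon=1$, with $p/a^{(k)}$ added to the diagonal entry of state $0$. Direct substitution shows that

$$h_0=1,\qquad h_j=(1+s\theta_j)^{-1}\tag{4.4}$$

is a positive eigenvector with eigenvalue $s$ when $p=\psi_k(s)$. Thus the Perron eigenvalue is $\psi_k^{-1}(p)$. Define $\ell_k$, $I_k$ and $\Phi_k\in[0,\infty]$ as in §2.1, with $\psi_k$ and its domain in place of $\psi$. The mean-field equation is still (2.7).

### 4.2. Comparison of the Lagrangians

**Lemma 4.1.** *For all $k\geq1$, we have $a^{(k)}\ge a$ and $\ell_k\ge\ell_{k+1}\ge\ell$. For each compact set of pairs $(x,r)$ with $0<r<1/a$, there are $C$, $k_0$ and $\rho<1$ such that, on this set,*

$$r<1/a^{(k)}(x),\qquad\ell_k(x,r)\le(1+C\rho^k)\,\ell(x,r)\qquad(k\ge k_0).$$

*Proof.* For $s>-\lambda$ we claim that

$$\psi_k(s)-\psi(s)=s^2\min_{\deg\pi<k}\int\frac{[1-(1+s\theta)\pi(\theta)]^2}{1+s\theta}\,\mu(d\theta).\tag{4.5}$$

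The integrand is $(1+s\theta)^{-1}$ minus the polynomial $2\pi-(1+s\theta)\pi^2$, which has degree at most $2k-1$. This polynomial may be integrated against $\mu^{(k)}$ instead of $\mu$. The result is at most $\int(1+s\theta)^{-1}d\mu^{(k)}$, with equality when $\pi$ interpolates $(1+s\theta)^{-1}$ at the nodes. This proves (4.5).

Hence $\psi_k\ge\psi$ for both signs of $s$, and letting $s\to\infty$ gives $a^{(k)}\ge a$. The same identity with $\mu^{(k+1)}$ in place of $\mu$ gives $\psi_k\ge\psi_{k+1}$ on the domain of $\psi_{k+1}$. By interlacing, this domain is contained in that of $\psi_k$. The ordering of the Lagrangians follows from (2.6).

Now let $(x,r)$ lie in the given compact set. Put $\Theta(s)=r\psi(s)-s$ and $\Theta_k(s)=r\psi_k(s)-s$, and let $s_*$ maximize $\Theta$. Let $\mathcal J$ be the interval between $0$ and $s_*$, extended by a small fixed amount at each end. By compactness there are uniform positive constants $\beta<\beta'$ and $\gamma$ such that

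$$\beta\le1+s\theta\le\beta',\qquad\Theta''(s)\le-2\gamma\qquad(s\in\mathcal J,\ 0\le\theta\le1/\lambda).$$

In (4.5), choose $\pi$ so that $1-(1+s\theta)\pi=[1-(1+s\theta)/\beta']^k$. This gives $\Theta_k-\Theta\le\delta_ks^2$ on $\mathcal J$, where $\delta_k=C\rho^k$ and $\rho=(1-\beta/\beta')^2$.

Also $\Theta(s)\le\ell-\gamma(s-s_*)^2$ on $\mathcal J$, and setting $s=0$ gives $\gamma s_*^2\le\ell$. If $\delta_k\le\gamma/4$, it follows that

$$\Theta_k(s)\le\Big(1+\frac{2\delta_k}\gamma\Big)\ell-\frac\gamma2(s-s_*)^2,\qquad s\in\mathcal J.$$

For large $k$, the right side at either end of $\mathcal J$ is less than $\ell\le\Theta_k(s_*)$. The concave function $\Theta_k$ therefore attains its maximum inside $\mathcal J$, which proves the bound on $\ell_k$. At the maximizer, $1/r=\psi_k'>a^{(k)}$. ∎

### 4.3. Results

**Theorem 4.2.** *Assume (A1) and (A2). There are $C$, $k_0$ and $\rho<1$, depending on the neuron models and the attractor, such that*

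$$\Phi_1\ge\Phi_2\ge\dots\ge\Phi,\qquad\Phi_k\le(1+C\rho^k)\,\Phi\quad(k\ge k_0).$$

*Let $T_k$ be the exit time from $\mathcal B$ of the hybrid network (4.2)–(4.3). Along any sequence with $\epsilon\to0$, arbitrary $N$, and $X(0)$ in a compact subset of $\mathcal B\cap Q$,*

$$\liminf\frac\epsilon N\log\mathbb ET_k\ge\Phi\quad(k\ge1),\qquad\limsup\frac\epsilon N\log\mathbb ET_k\le(1+C\rho^k)\,\Phi\quad(k\ge k_0).$$

*Proof.* The ordering follows from Lemma 4.1. For the bound on $\Phi_k$, apply that lemma along the paths of Lemma 2.4(b). The box $K$ does not depend on $\delta$, so we may let $\delta\to0$.

For the hybrid process, $R_\alpha=\int n_\alpha/(Na_\alpha^{(k)})\,dt$ satisfies (2.3), because $a^{(k)}\ge a$. In the proof of Lemma 2.2, use the weights (4.4). The eigenvalue equation and the Lipschitz continuity of the rates give the same drift for $d\Pi/\Pi$. Removing this drift leaves a positive martingale, which is bounded for fixed $\epsilon$ and $N$. Lemma 2.2 therefore holds with $\psi_k^{-1}$ in place of $\Lambda$. Lemma 2.3 then holds with $I_k$, where in part (b) we require $r_\alpha$ to stay uniformly below $1/a_\alpha^{(k)}(\phi)$.

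The lower bound in Theorem 2.5 used only Lemma 2.3(a) with the action $I$. It applies to $T_k$ because $I_k\ge I$. The upper bound used paths made of mean-field trajectories and of pieces with $\phi,r\in K$. For $k\ge k_0$, these paths are admissible and satisfy $I_k\le(1+C\rho^k)I$. The same argument gives the upper bound on $\mathbb ET_k$. ∎

In particular, the two-state model fitted to the rate, CV and skewness never underestimates an escape exponent, whatever the signs of the weights. For excitatory networks, the two-moment comparison of §3 also persists. Let $\Phi^{\rm BN}$ be the barrier (2.8) for the Lagrangians in (3.3).

**Theorem 4.3.** *Assume (A1), with each $f_\alpha$ nondecreasing in every $x_\beta$ and each $D_\alpha$ independent of $x$. Suppose that the least and greatest fixed points $x_-\neq x_+$ of (2.7) are asymptotically stable. Then $\Phi_-\ge\Phi_-^{\rm BN}$. If each $F_\alpha/c_\alpha$ is also nondecreasing in $x$, then $\Phi_+\le\Phi_+^{\rm BN}$.*

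*Proof.* The supremum in (2.6) may be restricted to $s\ge0$ if $r\ge F$, and to $s\le0$ if $0\le r\le F$. Lemma 3.1 thus gives

$$\ell\ge\ell^{\rm BN}\quad(r\ge F),\qquad\ell\le\ell^{\rm BN}\quad(0\le r\le F).\tag{4.6}$$

By the comparison theorem for diffusions, $S_\alpha(x)$ is stochastically nonincreasing in $x$. Hence $F_\alpha$ is nondecreasing, and $\psi_\alpha(x,s)$ is nonincreasing in $x$ for $s\ge0$. The flow (2.7) preserves the coordinatewise order. Its solution from $0$ increases to $x_-$, and its solutions from large initial values decrease to $x_+$. The basin of $x_-$ is therefore closed under decreasing coordinates, and that of $x_+$ under increasing them.

Given an escape path $\phi$ from $x_-$ with rate $r$, solve

$$\dot\chi_\alpha=-\chi_\alpha+\max\{r_\alpha,F_\alpha(\chi)\},\qquad\chi(0)=x_-.$$

Then $\chi\ge\phi$, so $\chi$ also escapes. Its $\alpha$th component has zero cost unless $r_\alpha>F_\alpha(\chi)\ge F_\alpha(\phi)$. In that case

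$$\ell_\alpha^{\rm BN}(\chi,r_\alpha)\le\ell_\alpha(\chi,r_\alpha)\le\ell_\alpha(\phi,r_\alpha),$$

which proves the first inequality.

For $x_+$, start from an escape path of finite action for (3.3), and replace the maximum by a minimum. Then $\chi\le\phi$ escapes. When $r_\alpha<F_\alpha(\chi)$, (4.6) gives

$$\ell_\alpha(\chi,r_\alpha)\le\ell^{\rm BN}_\alpha(\chi,r_\alpha)\le\ell^{\rm BN}_\alpha(\phi,r_\alpha).$$

The last step uses $\ell^{\rm BN}=2(F/c)(1-\sqrt{r/F})^2$ and the monotonicity of $F$ and $F/c$. ∎

## 5. Discussion

We have shown that, for the integrate-and-fire networks (2.1)–(2.2) with slow synapses, the escape exponent is determined by single-cell interval statistics at constant input. This holds for every population size. Hybrid population models arise by replacing the spectral measure of the interval with finitely many atoms. One atom gives the Hamiltonian of Bressloff and Newby, and the quadrature rules of §4 give a convergent sequence of models with errors of known sign.

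Equation (3.1) also gives a microscopic reading of the two potentials compared in [3]. Substituting an inverse Gaussian interval, which belongs to a perfect integrator without a lower bound or refractory period, gives $\Lambda=Fp+cFp^2/2$ on the branch $p>-1/c$. The corresponding slope $P=(2/c)(x/F-1)$ is that of their diffusion approximation when $c=2$. The two potentials thus describe different kinds of neurons, and Theorem 3.3 shows that the hybrid potential is a bound for the whole class (A1).

Several problems remain open. We have not computed prefactors, or the large-$N$ exponent at a fixed value of $\epsilon$. The proof of Lemma 2.2 relies on independent noise and on the absence of fast coupling. Finally, the bounds of §3 and §4 use the spectral structure of a one-dimensional diffusion, and we do not know which of them survive for neurons with adaptation or several gating variables.

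## References

1. P. C. Bressloff, *Metastable states and quasicycles in a stochastic Wilson–Cowan model of neuronal population dynamics*, Phys. Rev. E, 82 (2010), 051903.
2. P. C. Bressloff and O. Faugeras, *On the Hamiltonian structure of large deviations in stochastic hybrid systems*, arXiv:1410.2152.
3. P. C. Bressloff and J. M. Newby, *Metastability in a stochastic neural network modeled as a velocity jump Markov process*, SIAM J. Appl. Dyn. Syst., 12 (2013); arXiv:1304.6960.
4. B. A. W. Brinkman et al., *Metastable dynamics of neural circuits and networks*, Appl. Phys. Rev., 9 (2022), 011313.
5. M. A. Buice and J. D. Cowan, *Field-theoretic approach to fluctuation effects in neural networks*, Phys. Rev. E, 75 (2007), 051919.
6. G. B. Ermentrout, *Reduction of conductance-based models with slow synapses to neural nets*, Neural Comput., 6 (1994), pp. 679–695.
7. A. Faggionato, D. Gabrielli and M. Ribezzi Crivellari, *Averaging and large deviation principles for fully-coupled piecewise deterministic Markov processes and applications to molecular motors*, Markov Process. Related Fields, 16 (2010).
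8. M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 2nd ed., Springer, 1998.
9. P. W. Glynn and W. Whitt, *Large deviations behavior of counting processes and their inverses*, Queueing Systems, 17 (1994), pp. 107–128.
10. G. H. Golub and G. Meurant, *Matrices, Moments and Quadrature with Applications*, Princeton University Press, 2010.
11. S. Karlin and A. Novikoff, *Generalized convex inequalities*, Pacific J. Math., 13 (1963), pp. 1251–1279.
12. J. T. Kent, *Eigenvalue expansions for diffusion hitting times*, Z. Wahrsch. Verw. Gebiete, 52 (1980), pp. 309–319; and *The spectral decomposition of a diffusion hitting time*, Ann. Probab., 10 (1982), pp. 207–219.
13. Y. Kifer, *Large deviations and adiabatic transitions for dynamical systems and Markov processes in fully coupled averaging*, Mem. Amer. Math. Soc., 201 (2009).
14. S. Kotani and S. Watanabe, *Krein's spectral theory of strings and generalized diffusion processes*, in Lecture Notes in Math. 923, Springer, 1982.
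15. E. Löcherbach and P. Monmarché, *Metastability for systems of interacting neurons*, arXiv:2004.13353.
16. T. Schwalger, M. Deger and W. Gerstner, *Towards a theory of cortical columns: from spiking neurons to interacting neural populations of finite size*, PLoS Comput. Biol., 13 (2017), e1005507.
17. H. C. Tijms, *Stochastic Models: An Algorithmic Approach*, Wiley, 1994.
18. X.-J. Wang, *Synaptic basis of cortical persistent activity: the importance of NMDA receptors to working memory*, J. Neurosci., 19 (1999), pp. 9587–9603.
19. W. Whitt, *On approximations for queues, I: Extremal distributions*, AT&T Bell Lab. Tech. J., 63 (1984), pp. 115–138.
20. M. Yamazato, *Hitting time distributions of single points for 1-dimensional generalized diffusion processes*, Nagoya Math. J., 119 (1990), pp. 143–172.
21. L. Yu and T. Taillefumier, *Metastable spiking networks in the replica-mean-field limit*, arXiv:2105.01223.
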